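# A Short Convergence Proof for the p-Cone Sequential Relaxation Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer and Chen introduced a lift-and-project procedure for 0-1 integer programs based on $p$-order cones, $1\le p\le\infty$. Their main theorem says that, from any compact convex subset of the unit cube, the iterates converge to the convex hull of its 0-1 points, provided that every variable is selected infinitely often. We give a short, self-contained proof. Each selected row of the lifted matrix yields a segment in the previous relaxation centered at the given point, and at an extreme point of the limit these segments must degenerate. Two complements address questions that Burer and Chen raised. If a 0-1 point exists and all variables are selected at each iteration, the convergence is geometric. For finite $p$, it need not be finite, even with two variables.

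**Keywords:** integer programming, lift-and-project, cone programming, relaxation, extreme points

## 1 Introduction

We study the feasible set of the 0-1 program

$$\min\{c^Tx : x\in P\cap\{0,1\}^n\},$$

where $P\subseteq[0,1]^n$ is compact and convex. Sequential relaxation methods approach the convex hull $P^{01}$ of this set by repeatedly lifting $P$, relaxing, and projecting. The methods of Lovász and Schrijver (1991) and Balas et al. (1993) reach $P^{01}$ in $n$ steps. Kojima and Tunçel (2000) obtain asymptotic convergence for related methods applied to sets defined by quadratic inequalities.

Burer and Chen (2009) lift by multiplying the inequalities of $P$ with a single $p$-norm constraint on a subset $\mathcal J$ of the variables. Both $p$ and $\mathcal J$ may change between iterations. Their main theorem states that the iterates converge to $P^{01}$ if each index belongs to $\mathcal J$ infinitely often. Its proof, the only one we know of, uses conic duality and treats polytopes, balls, and general convex sets in turn.

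In this paper, we prove the same theorem, under the same hypotheses, from one coordinate of the $p$-norm constraint (Lemma 3.1.1 and Theorem 4.0.1). Beyond elementary compactness, the only tool is Minkowski's theorem. The argument also avoids a step of the earlier proof that fails as stated (Section 2.2).

Section 2 recalls the procedure and discusses earlier proofs. Section 3 and the opening of Section 4 contain the entire new proof. Sections 4.1 and 4.2, on which that proof does not depend, give a rate of convergence when $P^{01}\neq\emptyset$ and an example without finite convergence. Section 5 concludes.

### 1.1 Notation and terminology

We write $[n]=\{1,\dots,n\}$, $e_j$ for the $j$-th unit vector, and $e$ for the all-ones vector. The subvector of $x$ indexed by $\mathcal J$ is $x_{\mathcal J}$. For a matrix $X$, row $j$ is $X_{j\cdot}$, and the rows indexed by $\mathcal J$ form $X_{\mathcal J\cdot}$. Limits of sets are in the Painlevé–Kuratowski sense, in which a decreasing sequence of closed sets converges to its intersection.

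*Minkowski's theorem* states that a compact convex subset of $\mathbb R^n$ is the convex hull of its extreme points (Rockafellar, 1970, Corollary 18.5.1).

Result numbers attributed to Burer and Chen refer to their manuscript of June 4, 2008. We have not compared it with the text of the journal version.

## 2 Relaxation Procedure and Comparisons

### 2.1 Relaxation procedure

Let

$$P=\{x\in\mathbb R^n: a_i^Tx\le b_i\ \ \forall\, i\in\mathcal I\}\subseteq[0,1]^n,$$

where $\mathcal I$ may be infinite and $P$ may be empty. Every compact convex subset of the cube has such a description, and our arguments apply to whichever one is chosen. Put $F:=P\cap\{0,1\}^n$ and $P^{01}:=\operatorname{Conv}(F)$.

Given $p\in[1,\infty]$ and $\emptyset\ne\mathcal J\subseteq[n]$, let $d:=e/2\in\mathbb R^{|\mathcal J|}$ and $r:=|\mathcal J|^{1/p}/2$, with $r=1/2$ when $p=\infty$. Thus $0<r\le n/2$. Writing $s_i:=b_i-a_i^Tx$, define $\hat P$ as the set of pairs $(x,X)\in\mathbb R^n\times\mathbb R^{n\times n}$ such that $\operatorname{diag}(X)=x$ and

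$$\|b_ix_{\mathcal J}-X_{\mathcal J\cdot}a_i-s_id\|_p\le r s_i\qquad\forall\, i\in\mathcal I. \tag{1}$$

The matrix $X$ need not be symmetric. The relaxation of Burer and Chen is

$$N(P)=N_{(p,\mathcal J)}(P):=\{x:(x,X)\in\hat P\text{ for some }X\}.$$

### 2.2 Comparison with existing proofs

**Burer–Chen.** We keep their goal of showing that the extreme points of the limit are integral. They reach it in four steps:

1. A conic Farkas lemma supplies certificates for $x\notin N(P)$ when $P$ is a polytope.
2. For a ball, a certificate is built from $n$ nearly active inequalities, using a matrix inversion and Taylor expansions.
3. A general set is enclosed in a ball whose boundary passes through the given extreme point.
4. The certificate is perturbed to pass from the limit set to the iterates.

None of these steps is needed here, nor are their two monotonicity properties.

Step 3, their Proposition 3.4.3, does not hold for every fractional extreme point. Take the point $(\frac12,\frac12)$ of the set $\{x\in[0,1]^2:x_2\ge\frac12+(x_1-\frac12)^4\}$. An enclosing disc of radius $R$ with this point on its boundary must have center $(\frac12,\frac12+R)$. It contains $(\frac12+t,\frac12+t^4)$ only if $t^2+t^8\le 2Rt^4$, which fails for small $t\ne0$. This phenomenon is classical (Bernau, 1969). The theorems that Burer and Chen deduce from this step are nevertheless true, as we show below.

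**Lovász–Schrijver and related work.** The closest antecedent of our lemma is Lemma 1.3 of Lovász and Schrijver (1991); see also Goemans and Tunçel (2001, Lemma 3.1). There, one row of the lifted matrix expresses $x$ as a convex combination of points of $P$ with $x_j=0$ and $x_j=1$. For finite $p$, such points need not exist. Our observation is that the same row still gives a shorter segment, and that this is enough. Aprile et al. (2021) prove Balas's sequential convexification theorem by examining vertices. Owen and Mehrotra (2001) prove asymptotic convergence of repeated variable disjunctions for general integer variables.

## 3 Segments, Compactness, and Fractional Extreme Points

Throughout this section, $p$ and $\mathcal J$ are fixed.

### 3.1 The segment lemma

**Lemma 3.1.1.** *Let $(x,X)\in\hat P$ and $j\in\mathcal J$, and put $v:=(X_{j\cdot}^T-x_jx)/n$. Then*

$$x\pm v\in P\qquad\text{and}\qquad v_j=x_j(1-x_j)/n.$$

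*Proof.* The formula for $v_j$ follows from $X_{jj}=x_j$. By (1), every $s_i$ is nonnegative, so $x\in P$ and $|x_j-\frac12|\le\frac12$. Entry $j$ of the vector inside the norm in (1) is

$$b_ix_j-X_{j\cdot}a_i-\tfrac12s_i=s_i(x_j-\tfrac12)-n\,a_i^Tv,$$

and its absolute value is at most $rs_i$. Hence $n|a_i^Tv|\le(r+\frac12)s_i\le ns_i$. That is, $a_i^T(x\pm v)\le b_i$ for all $i\in\mathcal I$. □

### 3.2 Compactness

The next proposition ensures that the procedure can be repeated.

**Proposition 3.2.1.** *$N(P)$ is compact and convex, and $P^{01}\subseteq N(P)\subseteq P$.*

*Proof.* The set $\hat P$ is closed and convex, so $N(P)$ is convex. We have just seen that $N(P)\subseteq P$. If $x\in F$ and $X=xx^T$, then $\operatorname{diag}(X)=x$ and the left side of (1) equals $s_i\|x_{\mathcal J}-d\|_p=rs_i$. Thus $P^{01}\subseteq N(P)$.

Rows of $X$ outside $\mathcal J$ do not occur in (1). So $N(P)$ is also the projection of the closed subset of $\hat P$ on which $X_{l\cdot}=x_le_l^T$ for all $l\notin\mathcal J$. This subset is bounded, because for $j\in\mathcal J$ Lemma 3.1.1 gives $X_{j\cdot}^T=x_jx+nv$ with $x,\,x+v\in[0,1]^n$. Its projection is therefore compact. □

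### 3.3 Fractional extreme points

The main technical result of Burer and Chen, their Theorem 3.4.1, follows at once. We record it, although we do not need it.

**Corollary 3.3.1.** *If $x$ is an extreme point of $P$ and $0<x_j<1$ for some $j\in\mathcal J$, then $x\notin N(P)$.*

*Proof.* Otherwise Lemma 3.1.1 gives $v\ne0$ with $x\pm v\in P$. □

## 4 Iterated Procedure and Convergence

Given $p_k\in[1,\infty]$ and $\emptyset\ne\mathcal J^k\subseteq[n]$ for $k\ge1$, define

$$N^0:=P,\qquad N^k:=N_{(p_k,\mathcal J^k)}(N^{k-1}).$$

The following is Theorem 4.0.2 of Burer and Chen.

**Theorem 4.0.1.** *The sets $N^k$ are compact and convex, and $P^{01}\subseteq N^{k+1}\subseteq N^k$. Hence $\lim_k N^k$ exists and equals $Z:=\bigcap_kN^k$. If $\bigcup_{k\ge\bar k}\mathcal J^k=[n]$ for every $\bar k$, then $Z=P^{01}$.*

*Proof.* The first two sentences follow from Proposition 3.2.1 by induction. In particular, $Z$ is compact and convex, and $P^{01}\subseteq Z\subseteq P$. By Minkowski's theorem, it suffices to show that every extreme point $z$ of $Z$ is a 0-1 vector.

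Fix $j\in[n]$. For each of the infinitely many $k$ with $j\in\mathcal J^k$, we have $z\in N^k$, so Lemma 3.1.1 gives a vector $v^k\in[-1,1]^n$ with

$$z\pm v^k\in N^{k-1}\qquad\text{and}\qquad v^k_j=z_j(1-z_j)/n.$$

Let $v$ be a cluster point of these vectors. Each $N^l$ is closed and contains $z\pm v^k$ whenever $k>l$, so $z\pm v\in Z$. Since $z$ is extreme, $v=0$. Therefore $z_j(1-z_j)=nv_j=0$. □

### 4.1 Rate of convergence

Burer and Chen expected a rate of convergence to be hard to obtain. Lemma 3.1.1 provides one, because it says how far $x_j$ moves along the segment. We measure progress by

$$f(t):=\sqrt{t(1-t)},$$

a potential borrowed from the analysis of polar codes (see Guruswami and Xia, 2015). Brakensiek and Guruswami (2019) use a different potential to analyze random walks for 0-1 programs.

Let $\rho:=\sqrt{1-1/(4n^2)}$. For $t\in[0,1]$ and $h=t(1-t)/n$, the Cauchy–Schwarz inequality gives

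$$\begin{aligned}
f(t+h)+f(t-h)&=f(t)\left[\sqrt{\left(1+\tfrac{1-t}{n}\right)\left(1-\tfrac tn\right)}+\sqrt{\left(1+\tfrac tn\right)\left(1-\tfrac{1-t}{n}\right)}\right]\\
&\le f(t)\sqrt{\left(2+\tfrac1n\right)\left(2-\tfrac1n\right)}=2\rho f(t).
\end{aligned}\tag{2}$$

Suppose $F\ne\emptyset$, and let $g(x)$ be the $\ell_1$-distance from $x$ to $P^{01}$. Since $P$ is closed, there is a $\delta\in(0,1]$ such that every 0-1 point outside $P$ is at $\ell_1$-distance at least $\delta$ from $P$. Choose any indices $j_k\in\mathcal J^k$, and let $m_j(k)$ be the number of $l\in\{1,\dots,k\}$ with $j_l=j$.

**Theorem 4.1.1.** *If $F\neq\emptyset$, then for all $k\ge0$ and $x\in N^k$,*

$$g(x)\le\frac n\delta\sum_{j=1}^n\rho^{m_j(k)}f(x_j). \tag{3}$$

*In particular, if $\mathcal J^k=[n]$ for all $k$, then $g(x)\le\frac{n^2}{2\delta}\,\rho^{\lfloor k/n\rfloor}$ on $N^k$.*

*Proof.* Let $x\in P$, and let $y$ be a nearest 0-1 point. Then $\|x-y\|_1=\sum_j\min\{x_j,1-x_j\}\le\sum_jf(x_j)$. If $y\in P$, then $g(x)\le\|x-y\|_1$. Otherwise $g(x)\le n\le(n/\delta)\|x-y\|_1$. This proves (3) for $k=0$.

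For $k\ge1$ and $x\in N^k$, take $v$ from Lemma 3.1.1 for the index $j_k$. By convexity of $g$ and induction,

$$g(x)\le\frac{g(x+v)+g(x-v)}2\le\frac n\delta\sum_{j=1}^n\rho^{m_j(k-1)}\,\frac{f(x_j+v_j)+f(x_j-v_j)}2 .$$

The last fraction is at most $f(x_j)$ by concavity of $f$, and for $j=j_k$ it is at most $\rho f(x_j)$ by (2). This proves (3). For the final claim, choose the $j_k$ cyclically and use $f\le\frac12$. □

### 4.2 Counter-example for finite convergence

Burer and Chen showed that $n$ iterations may not suffice, and suspected that infinitely many can be necessary. We confirm this. For $0<\theta<1$, let

$$Q_\theta:=\{x\in\mathbb R^2: x_1\ge0,\ x_2\ge0,\ x_1+\theta x_2\le1,\ \theta x_1+x_2\le1\}.$$

Its vertices are $0$, $e_1$, $e_2$, and $e/(1+\theta)$. It strictly contains its integer hull $\operatorname{Conv}\{0,e_1,e_2\}$.

**Proposition 4.2.1.** *Let $P=Q_{1/2}$, and let $\mathcal J^k=\{1,2\}$ and $p_k<\infty$ for all $k$. Then $N^k\ne P^{01}$ for every $k$.*

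*Proof.* By induction, it suffices to show the following. If $Q\subseteq[0,1]^2$ is a compact convex set containing some $Q_\theta$, and $p<\infty$, then $N(Q):=N_{(p,\{1,2\})}(Q)$ contains some $Q_{\theta'}$.

For an inequality $a^Tx\le b$ with positive slack at $x$, condition (1) says that

$$\frac{bx-Xa}{b-a^Tx}\in B:=\{y:|2y_1-1|^p+|2y_2-1|^p\le2\}. \tag{4}$$

Note that $[0,1]^2\subseteq B$. For $0<\eta<\frac12\le u<1$, put

$$w:=\frac{\eta(1-\theta)}2,\qquad x:=\begin{pmatrix}u\\u\end{pmatrix},\qquad X:=\begin{pmatrix}u&w\\w&u\end{pmatrix}.$$

For the inequalities $-x_1\le0$, $-x_2\le0$, and $0^Tx\le1$, the quotient in (4) is $(1,w/u)$, $(w/u,1)$, and $x$, respectively. All three lie in $[0,1]^2$.

For $x_1+\theta x_2\le1$ and $u=\frac12$, the slack is positive and the quotient is $(-\theta\eta,1-\eta)$. The function

$$\eta\mapsto(1+2\theta\eta)^p+(1-2\eta)^p$$

has value $2$ and derivative $2p(\theta-1)<0$ at $0$. We can therefore fix $\eta>0$ so that this quotient is interior to $B$. By continuity, (4) still holds, with positive slack, for some $u>\frac12$. By symmetry, it then holds for $\theta x_1+x_2\le1$ as well.

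Every inequality describing $Q$ is valid for $Q_\theta$. By Farkas' lemma, it is a nonnegative combination of the five inequalities just checked. For fixed $(x,X)$, condition (1) is preserved under such combinations, so $(u,u)\in N(Q)$. Since $N(Q)$ is convex and contains $0$, $e_1$, and $e_2$, it contains $Q_{\theta'}$ with $\theta'=1/u-1\in(0,1)$. □

## 5 Conclusions

Convergence of the $p$-cone procedure rests on one property: every point that survives an iteration selecting $j$ is the midpoint of a segment in the previous relaxation, along which $x_j$ moves by $\pm x_j(1-x_j)/n$. This property uses only the diagonal constraint and one coordinate of (1), which explains why the choice of the $p_k$ has no effect on the limit. When $F\ne\emptyset$, it also gives the bound (3). We have not tried to optimize the constants in that bound.
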